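# A regularity characterization of robust policy iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, within the Gevrey scale, how regular the errors of a critic must be for continuous-time policy iteration to tolerate them at every iteration. The plant is deterministic, control-affine and real analytic. The cost is undiscounted and nondegenerate, and the optimal value function is assumed analytic near a compact sublevel set. For errors with analyticity radius $\rho\le1$, the unmodified algorithm is locally input-to-state stable about the optimal policy, and the ultimate loss in cost is quadratic in the noise. The noise margin is at least of order $\rho^2$, and exactly of that order if the input acts at the origin. For errors of any Gevrey order $s>1$, the margin is zero if and only if the drift and input fields span two directions at some point of the sublevel set. In that case, starting from the optimal policy, arbitrarily small errors supported in an arbitrarily small ball drive the cost of a prescribed generic initial state to infinity. Both results apply to every controllable linear quadratic regulator with positive definite weights and at least two states.

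**Keywords** Policy iteration (PI) · Input-to-state stability (ISS) · Nonlinear optimal control · Gevrey classes

## 1 Introduction

Policy iteration (PI) alternates between computing the cost of a feedback law and minimizing the associated Hamiltonian. In continuous time it was developed for the linear quadratic regulator (LQR) in [1] and for nonlinear systems in [2], and it underlies much of adaptive dynamic programming [3–5]. In practice the cost is replaced by a learned approximation, the critic. Every iteration therefore introduces a new error, and one needs to know whether these errors accumulate.

For LQR with linear policies, this question has been answered through input-to-state stability (ISS) [6]. Pang, Bian and Jiang [7] proved small-disturbance ISS of PI. Cui and Jiang [8], whose paper is our starting point, used a Lyapunov function to obtain explicit noise bounds and an ultimate error quadratic in the noise. Later developments include [9, 10]. These arguments take place in a finite-dimensional space of gain matrices.

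With nonlinear policies there is a new obstacle. Policy improvement differentiates the cost, while policy evaluation only integrates along trajectories. Each iteration thus loses a derivative, as emphasized in [11]. The exact iteration is studied in [12, 13]. The guarantees for approximate PI that we know of fix the number of iterations first and then choose the accuracy; see [5] and [13, Theorem 4.9]. Error-propagation bounds are available for discounted discrete-time problems [14, Sect. 6.2], for diffusions [15], and for schemes with a fixed artificial viscosity [16]. They do not cover the original deterministic algorithm.

We show that the robustness of that algorithm is decided by analyticity. Under Assumption 1 below, the contributions are as follows. Firstly, we construct a function space in which policy evaluation regains the lost derivative. This gives local ISS for analytic errors (Theorem 1), to our knowledge the first ISS theorem for the unmodified algorithm on general analytic plants. Secondly, we show that on any plant that is not essentially one-dimensional, errors that are arbitrarily small in a Gevrey norm of order $s>1$ can make the cost diverge (Theorem 2). In particular, no bound on finitely many derivatives of the error ensures robustness, even for LQR started at the optimum. Together these results characterize the noise margin (Theorem 3). Finally, the positive result is extended to PI with identified models and, for LQR, to any stabilizing initial gain.

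Several classical ideas are used. The norm in Sect. 3.1 comes from the Hardy–Littlewood description of Hölder continuous holomorphic functions [17, Chap. 5], and its domain is built from a contraction metric [18]. Section 3.2 lengthens a trajectory by ever finer corrugations, as in Nash's embedding theorem [19], and moves slowly through stationary solutions, as in quasi-static control [20].

Section 2 formulates the problem, and Sect. 3 contains the robustness analysis. Section 4 treats identified models, Sect. 5 treats LQR, and Sect. 6 concludes.

**Notations** $|\cdot|$ is the Euclidean or induced norm, and $v\cdot w=v^{\mathrm T}w$, also for complex vectors. The standard basis vectors are $e_j$, and $\alpha$ denotes a multi-index. Smooth means $C^\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data in Assumption 1.

## 2 Preliminaries and problem formulation

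### 2.1 Policy iteration for continuous-time nonlinear systems

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty \ell(x,u)\,\mathrm dt,\qquad \ell(x,u)=q(x)+|u|^2, \tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. An input weight $R\succ0$ is absorbed by replacing $g$ with $gR^{-1/2}$.

**Assumption 1** The functions $f,g,q,V^*$ are real analytic on an open set $\mathcal X\ni0$, with $f(0)=0$, $V^*(0)=0$ and

$$\nabla V^*\cdot f-\tfrac14|g^{\mathrm T}\nabla V^*|^2+q=0 .$$

For some $h>0$, the set $\mathcal S=\{x\in\mathcal X:V^*(x)<h\}$ has compact closure in $\mathcal X$. On this closure, $q$ and $V^*$ lie between two positive multiples of $|x|^2$.

Let $u^*=-\frac12g^{\mathrm T}\nabla V^*$ and $f^*=f+gu^*$. Completing the square gives

$$\nabla V^*\cdot(f+gu)+\ell(x,u)=|u-u^*|^2. \tag{2}$$

In particular, $\nabla V^*\cdot f^*\le -q$. If a vector field satisfies $|\Delta(x)|\le c|x|$ on $\mathcal S$ with $c$ small, then $\nabla V^*\cdot(f^*+\Delta)\le-q/2$. The orbits of $f^*+\Delta$ starting in $\mathcal S$ then satisfy

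$$x(t)\in\mathcal S,\qquad |x(t)|\le Ce^{-ct}|x(0)|. \tag{3}$$

Let $u_0$ be a smooth policy on an open set $\mathcal D_{-1}$, with $\mathcal S\subset\mathcal D_{-1}\subset\mathcal X$ and $u_0(0)=0$. An *error* is a smooth function $\eta$ on $\mathcal X$ with $\eta(0)=0$ and $\nabla\eta(0)=0$.

**Procedure 1** (Inexact PI)

1. *Policy evaluation.* If the origin is not exponentially stable for $f+gu_i$, the procedure fails. Otherwise, let $\mathcal D_i$ be its basin of attraction in $\mathcal D_{i-1}$, and let $V_i$ be the cost of $u_i$:
$$\nabla V_i\cdot(f+gu_i)+\ell(x,u_i)=0\ \text{ on }\mathcal D_i,\qquad V_i(0)=0. \tag{4}$$
2. *Inexact policy improvement.* Given an error $\eta_i$, set
$$u_{i+1}=-\tfrac12g^{\mathrm T}\nabla(V_i+\eta_i)\ \text{ on }\mathcal D_i. \tag{5}$$

The function $V_i$ is smooth, because all derivatives of the flow decay exponentially on compact subsets of the basin. Write $w_i=u_i-u^*$ and $\varphi_i=V_i-V^*$. By (2), the iteration becomes

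$$\nabla\varphi_i\cdot(f^*+gw_i)+w_i\cdot w_i=0,\qquad w_{i+1}=-\tfrac12g^{\mathrm T}\nabla(\varphi_i+\eta_i). \tag{6}$$

Thus $\varphi_i=\int_0^\infty|w_i|^2\,\mathrm dt\ge0$. The following standard lemma shows that, for globally defined data, small errors preserve stability.

**Lemma 1** *Suppose that $\mathcal X=\mathbb R^n$, that $q$ and $V^*$ are positive definite, and that $V^*$ is radially unbounded. If $u_0=u^*$ on $\mathbb R^n$ and $|g^{\mathrm T}\nabla\eta_i|^2\le2q$ for all $i$, then Procedure 1 never fails and $\mathcal D_i=\mathbb R^n$.*

*Proof* Suppose $\mathcal D_i=\mathbb R^n$, and put $\bar u=-\frac12g^{\mathrm T}\nabla V_i$. By (4),

$$\nabla V_i\cdot(f+gu_{i+1})=-\ell(x,u_{i+1})+|u_{i+1}-\bar u|^2-|u_i-\bar u|^2\le-q/2 .$$

Moreover, $V_i\ge V^*$, and $V_i=O(|x|^2)$ near the origin. Lyapunov's theorem completes the induction. □

### 2.2 Problem formulation

For $s\ge1$ and $\rho\in(0,1]$, define the Gevrey norm

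$$\|\eta\|_{s,\rho}=\sup_\alpha\ \sup_{x\in\mathcal S}\ \frac{\rho^{|\alpha|}\,|\partial^\alpha\eta(x)|}{(\alpha!)^s}. \tag{7}$$

For $s=1$, a finite norm implies analyticity with radius at least $\rho$. For every $s$, the norm controls derivatives of all orders.

Call $\delta\ge0$ *tolerable* if the following holds for $u_0=u^*$ and all errors with $\sup_i\|\eta_i\|_{s,\rho}\le\delta$: Procedure 1 never fails, $\mathcal S\subset\mathcal D_i$ for all $i$, and $\sup_i\sup_{\mathcal S}V_i<\infty$. The *noise margin* $\delta^*(s,\rho)$ is the supremum of the tolerable values. A positive margin is a much weaker requirement than ISS.

**Problem 1** *For which $s$ and $\rho$ is the noise margin positive, and is PI then ISS?*

## 3 Robustness analysis of policy iteration

### 3.1 Robustness to analytic errors

Extend the data holomorphically near $\bar{\mathcal S}$, and let $\Psi_t$ be the flow of $\dot z=f^*(z)$ in real time. The origin is exponentially stable for this flow, and its basin is open and contains $\bar{\mathcal S}$. Hence $|\Psi_t|\le Ce^{-ct}$ on a fixed complex neighborhood of $\bar{\mathcal S}$. On a smaller fixed neighborhood, Cauchy's estimates give

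$$|D\Psi_t|+|D^2\Psi_t|\le Ce^{-ct}. \tag{8}$$

Choose $T$ with $|D\Psi_T|\le\frac12$, and set $N(x)=\int_0^TD\Psi_t(x)^{\mathrm T}D\Psi_t(x)\,\mathrm dt\succ0$. For $z=x+\mathrm iy$ and $r>0$, define

$$\Lambda(z)=V^*(x)+\frac{y^{\mathrm T}N(x)y}{r^2},\qquad \mathbb D=\{z:x\in\mathcal S,\ \Lambda(z)<h\},\qquad \theta=1-\frac{\Lambda}{h}.$$

The real points of $\mathbb D$ form $\mathcal S$, and $|y|\le Cr$ on $\mathbb D$. The next lemma shows that the flow moves into $\mathbb D$ at a rate independent of $r$.

**Lemma 2** *For all sufficiently small $r$ and all $z\in\mathbb D$:*

1. *$\Psi_t(z)\in\mathbb D$ and $\theta(\Psi_t(z))\ge c\min\{1,\theta(z)+t\}$ for $t\ge0$;*
2. *the ball of radius $cr\theta(z)$ about $z$ lies in $\mathbb D$, and $\theta\ge\theta(z)/2$ on it.*

*Proof* Along the system $\dot x=f^*(x)$, $\dot y=Df^*(x)y$, the derivative of $y^{\mathrm T}N(x)y$ is $|D\Psi_T(x)y|^2-|y|^2\le-\frac34|y|^2$. The complex vector field differs from this system by $O(|y|^2)$. For small $r$, therefore,

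$$\dot\Lambda\le-q(x)+C|y|^2-\left(\tfrac34-Cr\right)\frac{|y|^2}{r^2}\le-c\Lambda .$$

It follows that $\theta(\Psi_t(z))\ge\max\{\theta(z),1-e^{-ct}\}$, which proves item 1. Item 2 holds because $|\nabla\Lambda|\le C/r$ on $\mathbb D$ and $\Lambda=h$ on $\partial\mathbb D$. □

From now on, $r=c_0\rho$. The constant $c_0$ is small enough that $r\le1$, Lemma 2 applies, and $|y|\le\rho/2$ on $\mathbb D$. Let $\mathcal A$ be the Banach space of holomorphic maps on $\mathbb D$ that are real on $\mathcal S$ and have finite norm

$$\|G\|_{\mathcal A}=\sup_{\mathbb D}|G|+r\sup_{\mathbb D}\theta^{1/2}|DG| .$$

We use the same notation for scalar, vector and matrix values. The product rule gives $\|GH\|_{\mathcal A}\le C\|G\|_{\mathcal A}\|H\|_{\mathcal A}$. The norms of $g$ and $\nabla V^*$ are at most $C$.

The following lemma is the key estimate: the gradient of the solution is as regular as the data.

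**Lemma 3** *Let $\Delta\in\mathcal A$ be a vector field with $\Delta(0)=0$ and $\|\Delta\|_{\mathcal A}\le cr$. Let $G\in\mathcal A$ be scalar, with $G(0)=0$ and $\nabla G(0)=0$. Then*

$$\nabla\varphi\cdot(f^*+\Delta)+G=0$$

*has a holomorphic solution on $\mathbb D$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\|\nabla\varphi\|_{\mathcal A}\le Cr^{-1}\|G\|_{\mathcal A}$.*

*Proof* Put $\mathcal TG=\nabla\int_0^\infty G\circ\Psi_t\,\mathrm dt$, which vanishes at the origin. The definition of the norm, Lemma 2(2) and Cauchy's estimate give

$$|DG|\le r^{-1}\theta^{-1/2}\|G\|_{\mathcal A},\qquad |D^2G|\le Cr^{-2}\theta^{-3/2}\|G\|_{\mathcal A}.$$

By the chain rule, (8) and Lemma 2(1),

$$|\mathcal TG|\le\frac{C\|G\|_{\mathcal A}}{r}\int_0^\infty\frac{e^{-ct}\,\mathrm dt}{\min\{1,\theta+t\}^{1/2}}\le\frac{C\|G\|_{\mathcal A}}{r},$$

$$|D\mathcal TG|\le\frac{C\|G\|_{\mathcal A}}{r^2}\int_0^\infty\frac{e^{-ct}\,\mathrm dt}{\min\{1,\theta+t\}^{3/2}}\le\frac{C\|G\|_{\mathcal A}}{r^2\theta^{1/2}} .$$

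Hence $\|\mathcal TG\|_{\mathcal A}\le Cr^{-1}\|G\|_{\mathcal A}$. If $\|\Delta\|_{\mathcal A}\le cr$, the map $p\mapsto\mathcal T(p\cdot\Delta+G)$ is a contraction with constant $\frac12$ on $\{p\in\mathcal A:p(0)=0\}$. For its fixed point $p$, the function $\varphi=\int_0^\infty(p\cdot\Delta+G)\circ\Psi_t\,\mathrm dt$ satisfies $\nabla\varphi=p$ and $\nabla\varphi\cdot f^*=-(p\cdot\Delta+G)$. □

**Lemma 4** *If $G\in\mathcal A$ and $G(0)=0$, then $|G(x)|\le Cr^{-1}\|G\|_{\mathcal A}|x|$ on $\mathcal S$. If $\|\eta\|_{1,\rho}<\infty$, then $\eta$ extends to $\mathbb D$, with*

$$\|\eta\|_{\mathcal A}+\rho\|\nabla\eta\|_{\mathcal A}\le C\|\eta\|_{1,\rho}.$$

*Proof* On a fixed real ball about the origin, $\theta\ge\frac12$, so the first claim follows there from the bound on $DG$. Outside this ball it follows from the bound on $G$.

The series $\sum_\alpha\partial^\alpha\eta(x)(\mathrm iy)^\alpha/\alpha!$ extends $\eta$ holomorphically to $x\in\mathcal S$, $|y|\le\rho/2$. Its derivatives of order $k\le2$ are bounded by $C\rho^{-k}\|\eta\|_{1,\rho}$, which gives the second claim. □

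We can now state the ISS theorem.

**Theorem 1** *Under Assumption 1, there are $c,C>0$, independent of $\rho\in(0,1]$, with the following property. If*

$$\|u_0-u^*\|_{1,\rho}\le c\rho,\qquad \sup_i\|\eta_i\|_{1,\rho}\le c\rho^2,$$

*then Procedure 1 never fails, $\mathcal S\subset\mathcal D_i$, and for all $i$ and $x\in\mathcal S$,*

$$|u_i(x)-u^*(x)|\le C\omega_i|x|,\qquad 0\le V_i(x)-V^*(x)\le C\omega_i^2|x|^2, \tag{9}$$

*where*

$$\omega_i=2^{-i}\,\frac{\|u_0-u^*\|_{1,\rho}}{\rho}+\sum_{j<i}2^{j-i}\,\frac{\|\eta_j\|_{1,\rho}}{\rho^2}. \tag{10}$$

*Proof* Suppose that $w_i\in\mathcal A$ and that $k_i=\|w_i\|_{\mathcal A}/r$ is below a small constant. By Lemma 4, $|w_i(x)|\le Ck_i|x|$. Hence (3) holds for the policy $u_i$, and $\mathcal S\subset\mathcal D_i$. It also follows that

$$\varphi_i(x)=\int_0^\infty|w_i|^2\,\mathrm dt\le Ck_i^2|x|^2 .$$

Apply Lemma 3 with $\Delta=gw_i$ and $G=w_i\cdot w_i$. Integration along real orbits shows that the solution equals $\varphi_i$ on $\mathcal S$. By (6) and Lemma 4, $w_{i+1}\in\mathcal A$, $w_{i+1}(0)=0$, and

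$$k_{i+1}\le Ck_i^2+C\rho^{-2}\|\eta_i\|_{1,\rho}\le\tfrac12k_i+C\rho^{-2}\|\eta_i\|_{1,\rho}. \tag{11}$$

For $c$ small, $k_0$ is below the required constant, and (11) preserves this property. Induction gives $k_i\le C\omega_i$. □

**Remark 1** As in [8], the ultimate loss in cost is quadratic in the noise. By (10), errors tending to zero give $V_i\to V^*$ on $\mathcal S$. By (11), exact PI converges quadratically in $\mathcal A$. The proof uses the error only through $\|\nabla\eta_i\|_{\mathcal A}$, a norm in which $\nabla V_i$ is itself bounded. Thus the error need not be more regular than the function being approximated.

### 3.2 Divergence under Gevrey errors

Fix $s>1$, $\rho\in(0,1]$ and $s'\in(1,s)$. A smooth map is of class $\mathcal G$ if on each compact set its derivatives of order $\alpha$ are bounded by $K^{|\alpha|+1}(\alpha!)^{s'}$ for some $K$. We use the following known properties [21–23].

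- The class contains the analytic maps and contains cutoff functions.
- It is closed under products, differentiation and composition.
- Inverse functions, implicit functions and solutions of ordinary differential equations with data in $\mathcal G$ are in $\mathcal G$, jointly in all variables and parameters.

Let $\mathcal G_c(U)$ denote the functions of this class with compact support in $U$. Suppose that $\psi^\tau(x)$ is of class $\mathcal G$ in $(\tau,x)$, for $\tau$ in a compact interval, and is supported in a fixed compact set. Since $s'<s$, its norm (7) is finite, and there is $K$ with

$$\|\psi^{\tau'}-\psi^\tau\|_{s,\rho}\le K|\tau'-\tau|. \tag{12}$$

Call $x_0\in\mathcal S\setminus\{0\}$ *regular* if the ranks of $g$ and $[f\ g]$ are constant near $x_0$ and $\operatorname{rank}[f(x_0)\ g(x_0)]\ge2$. The set $\mathcal S$ is connected. By analyticity, if $\operatorname{rank}[f\ g]\ge2$ somewhere in $\mathcal S$, then the regular points are open and dense in $\mathcal S$.

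Fix a regular point $x_0$ and an open neighborhood $U$ on which both ranks are constant, with $\bar U\subset\mathcal S\setminus\{0\}$. The errors will be a fixed small bias $\eta$ plus much smaller corrections. The first lemma provides the bias.

**Lemma 5** *For every $\delta>0$ there are $\eta,\varphi^0\in\mathcal G_c(U)$ and $h_1>V^*(x_0)$, with $h_1$ as close to $V^*(x_0)$ as desired, such that $\|\eta\|_{s,\rho}<\delta$ and $\|\eta+\varphi^0\|_{s,\rho}<\delta$. With*

$$d=-\tfrac12g^{\mathrm T}\nabla\eta,\quad b=gd,\quad V^0=V^*+\varphi^0,\quad u^0=-\tfrac12g^{\mathrm T}\nabla V^0+d,\quad F^0=f+gu^0,$$

*the following hold:*

1. *the orbits of $F^0$ in $\{V^*<h_1\}$ stay there and tend to zero, and $V^0$ is their cost;*
2. *$|d|^2\le\min\{1,q/24\}$ on $U$, and $b(x_0)$ and $F^0(x_0)$ are linearly independent.*

*Proof* Near $x_0$, the function $V^*$ decreases at a positive rate along optimal orbits. We can therefore choose $V^*(x_0)<h_1<h_2<h$ and a closed ball $U'\subset U$ about $x_0$ such that the points of $\{V^*\le h_2\}$ whose optimal orbits meet $U'$ form a compact subset of $U$.

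By the rank condition, there is $\psi\in\mathcal G_c(\operatorname{int}U')$ such that $gg^{\mathrm T}\nabla\psi$ and $f^*$ are independent at $x_0$. For small $\mu>0$, the policy $u^*-\frac\mu2g^{\mathrm T}\nabla\psi$ satisfies (3).

By (2), its excess cost on $\mathcal S$ is $\mu^2J(\mu,x)$, where $J$ is the integral of $\frac14|g^{\mathrm T}\nabla\psi|^2$ along the orbit. This integral extends over a bounded time interval, so $J$ is of class $\mathcal G$. On $\{V^*\le h_2\}$ it vanishes outside the compact set just described.

Let $\varphi^0$ be $\mu^2J$ times a cutoff function of $V^*$ that equals one below $h_1$ and zero above $h_2$. Set $\eta=\mu\psi-\varphi^0$. Then $u^0$ is the policy above, and both norms are $O(\mu)$. At $x_0$ we have $b=-\frac\mu2gg^{\mathrm T}\nabla\psi+O(\mu^2)$ and $F^0=f^*+O(\mu)$. All claims follow for small $\mu$. □

By the flow-box theorem, there are a closed ball $U_1\subset U\cap\{V^*<h_1\}$ about $x_0$ and a smooth function $\zeta$ such that

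$$b\ne0,\qquad\nabla\zeta\cdot b=0,\qquad\nabla\zeta\cdot F^0>0\quad\text{on }U_1 .$$

Choose $h_0<V^0(x_0)$ so that the orbit of $x_0$ stays in $\operatorname{int}U_1$ until $V^0=h_0$. Let $2L>0$ be the increase of $\zeta$ along this arc.

Let $\Omega^0$ consist of the points of $\{V^*<h_1\}$ with $V^0<h_0$, together with those whose orbit stays in $\operatorname{int}U_1$ until it reaches $V^0=h_0$ at a point where $\zeta>\zeta(x_0)+L$. This set is open and forward invariant under $F^0$.

**Definition 1** A *patch* is a pair $(\Omega,V)$, where $\Omega\subset\Omega^0$ is open, $x_0\in\Omega$ and $V-V^*\in\mathcal G_c(U)$. With $u=-\frac12g^{\mathrm T}\nabla V+d$ and $F=f+gu$, we require that:

1. the orbits of $F$ starting in $\Omega$ stay in $\Omega$ and tend to zero;
2. $\nabla V\cdot F+\ell(x,u)=0$ on $\Omega$;
3. $V=V^0$ on $\Omega\cap\{V^0<h_0\}$.

A *deformation* of $(\Omega,V)$ is a family of patches $(\Omega^\tau,V+\psi^\tau)$, $0\le\tau\le\beta$, in which the sets $\Omega^\tau\subset\Omega$ shrink as $\tau$ increases. The family $\psi^\tau$ must vanish at $\tau=0$ and satisfy the conditions preceding (12).

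A patch is a fixed point, on $\Omega$, of PI with the constant error $\eta$. The pair $(\Omega^0,V^0)$ is a patch. In any patch, $\Omega\cap\{V\ge h_0\}\subset U_1$, and the orbit of $x_0$ reaches $V=h_0$ at a point where $\zeta>\zeta(x_0)+L$.

Expanding item 2 and using $g^{\mathrm T}\nabla V=2(d-u)$ shows that it remains true for $V+\psi$ exactly where

$$(F-b)\cdot\nabla\psi=\tfrac14|g^{\mathrm T}\nabla\psi|^2. \tag{13}$$

For small $\nabla\psi$, the characteristics of (13) follow $F-b$ rather than $F$. They can therefore cross the orbits, which will let us change a patch along a short arc.

The next lemma shows that PI can follow any deformation, however large its derivatives are.

**Lemma 6** *Suppose that $\Omega\subset\mathcal D_{i-1}$ and that $u_i$ agrees on $\Omega$ with the policy of a patch $(\Omega,V)$. Given a deformation and $\delta'>0$, there are finitely many errors in $\mathcal G_c(U)$, each within $\delta'$ of $\eta$ in the norm (7), after which the same holds for the final patch. At each intermediate iteration it holds for some patch of the deformation.*

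*Proof* Suppose that $u_j$ agrees with the policy of $(\Omega^\tau,V+\psi^\tau)$ on $\Omega^\tau\subset\mathcal D_{j-1}$. By Definition 1, $\Omega^\tau\subset\mathcal D_j$ and $V_j=V+\psi^\tau$ there. For $\tau'>\tau$, take

$$\eta_j=\eta+\psi^{\tau'}-\psi^\tau .$$

Then $u_{j+1}=-\frac12g^{\mathrm T}\nabla(V+\psi^{\tau'})+d$ on $\Omega^\tau\supset\Omega^{\tau'}$. By (12), a sufficiently fine partition of $[0,\beta]$ gives the claim. □

We construct deformations from a rescaled form of (13). Write $X=(X_1,\xi)\in\mathbb R\times\mathbb R^{n-1}$, and let $\mathcal B=\{|X_1|\le1,\ |\xi|\le a\}$ with $0<a\le\frac1{16}$. Let $\mathfrak S$ be a compact set of positive semidefinite matrices satisfying

$$S_{jk}=0\ \ (j\le2<k),\qquad S_{22}\ge1,\qquad|S_{12}|\le S_{22}/4. \tag{14}$$

Consider coefficients $(\tilde F,\tilde b,\tilde S)$ of class $\mathcal G$ that are within $\nu$ of $(e_1,e_2,S)$ in $C^4(\{|X|\le4\})$, for some $S\in\mathfrak S$. The rescaled equation and closed-loop field are

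$$(\tilde F-\tilde b)\cdot\nabla\Phi^\tau=\tfrac14\nabla\Phi^\tau\cdot\tilde S\nabla\Phi^\tau,\qquad Y^\tau=\tilde F-\tfrac12\tilde S\nabla\Phi^\tau. \tag{15}$$

Fix two functions of one variable in $\mathcal G$. The first, $\gamma_0\not\equiv0$, is supported in $[-\frac12,\frac12]$. The second, $\gamma_1$, equals one on $(-\infty,-\frac12]$ and zero on $[\frac12,\infty)$. Put $\gamma_\lambda=(1-\lambda)\gamma_0+\lambda\gamma_1$.

**Lemma 7** *There are $\beta,\lambda_0>0$, depending only on $\mathfrak S$ and $a$, such that the following holds for all sufficiently small $\nu$. There are $\lambda\in[\lambda_0,1]$, solutions $\Phi^\tau$ of (15) on $\mathcal B$, and open sets $T^\tau\subset\{|X_1|<1,\ |\xi|<a/2\}$, for $0\le\tau\le\beta$, such that:*

1. *$\Phi^\tau$ is of class $\mathcal G$ in $(\tau,X)$ and vanishes at $\tau=0$. It equals $\tau\lambda$ for $X_1\le-\frac58$ and zero for $X_1\ge\frac58$.*
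2. *The sets $T^\tau$ shrink as $\tau$ increases and contain $\{|X_1|<1,\ |\xi|\le a/10\}$. Orbits of $Y^\tau$ starting in $T^\tau$ stay there until they reach $X_1=1$.*
3. *The orbit of $Y^\beta$ from $(-1,\xi_0)$ reaches a point $(1,\xi_1)$, and $\xi_1\to0$ as $\nu+|\xi_0|\to0$, uniformly in $S$.*

*Proof* We solve (15) with $\Phi^\tau=\tau\gamma_\lambda(X_1)$ on $\{X_2=0\}$ by characteristics [24, Sect. 3.2]. Let $H(X,p)=(\tilde F-\tilde b)\cdot p-\frac14p\cdot\tilde Sp$. For small $p$ and $\nu$, the derivative $\partial H/\partial p_2$ is close to $-1$. Hence $H=0$ determines a unique small initial value of $p_2$. The characteristic system is

$$\dot X=H_p,\qquad\dot p=-H_X,\qquad\dot\Phi=p\cdot H_p .$$

Consider the map that sends a foot point of norm at most $2$ and a time in $[-1,1]$ to $X$. For $\tau=\nu=0$, the characteristics have velocity $e_1-e_2$, and this map is the restriction of a linear isomorphism. For small $\tau$ and $\nu$ it is $C^1$-close to that map, uniformly in $S$ and $\lambda\in[0,1]$. It is then a diffeomorphism onto a neighborhood of $\mathcal B$.

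This gives a solution of class $\mathcal G$ that vanishes at $\tau=0$. Its gradient has uniformly bounded first derivatives in $(\tau,X)$, and depends continuously on $\lambda$ and on the coefficients. A point of $\mathcal B$ with $|X_1|\ge\frac58$ has its foot point in $|X_1|>\frac12$. On that characteristic $p=0$ and $\Phi$ is constant. This proves item 1.

For small $\beta$ and $\nu$ we have $|Y^\tau-e_1|\le a/50$. An orbit starting at $X\in\mathcal B$ with $|\xi|\le a/2$ then reaches a point $(1,E^\tau(X))$, and $\xi$ changes by at most $a/20$ on the way. The variational equation gives $|\partial_\tau E^\tau|\le C_1$, with $C_1$ independent of small $\beta$ and $\nu$. Take $\beta\le a/(20C_1)$ and set

$$T^\tau=\{X:\ |X_1|<1,\ |\xi|<a/2,\ |E^\tau(X)|<a/4-C_1\tau\}.$$

The function $E^\tau$ is constant along orbits, and $|E^\tau|+C_1\tau$ is nondecreasing in $\tau$. This proves item 2.

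It remains to choose $\lambda$. Let $\nu=0$. The solution then depends only on $(X_1,X_2)$, and by (14) the other coordinates are constant along orbits. Write $\Phi_j=\partial\Phi^\beta/\partial X_j$ and $W=\frac14\nabla\Phi^\beta\cdot S\nabla\Phi^\beta\ge0$. Equation (15) reads $\Phi_1=\Phi_2+W$. Along $Y^\beta$, therefore,

$$\dot\Phi^\beta=\Phi_2-W,\qquad-2\dot X_2=(S_{12}+S_{22})\Phi_2+S_{12}W .$$

Let $y(\lambda)$ be the final value of $X_2$ on the orbit from $(-1,0)$. Since $\Phi^\beta$ falls from $\beta\lambda$ to zero along this orbit, integration gives

$$2y(\lambda)=(S_{12}+S_{22})\beta\lambda-(2S_{12}+S_{22})\int W\,\mathrm dt. \tag{16}$$

Both coefficients are at least $\frac12$, and $W=O(\beta^2)$. Fix $\beta$ small enough that $y(1)>0$ for all $S\in\mathfrak S$.

For $\lambda=0$, the integral in (16) is positive. Otherwise $S\nabla\Phi^\beta=0$ along the orbit, so the orbit is the $X_1$-axis and $(S_{12}+S_{22})\Phi_1=0$ on it. This would force $\gamma_0'\equiv0$. Hence $y(0)<0$.

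By compactness of $\mathfrak S$, there is $\lambda_0>0$ with $y<0$ on $[0,\lambda_0]$ for all $S$. Choose $\lambda\in[\lambda_0,1]$ with $y(\lambda)=0$, and use the same $\lambda$ for $\nu>0$. Continuous dependence gives item 3. □

Each rescaled copy of this solution raises the cost only slightly. The next lemma combines many copies into an increase that does not depend on how thin the patch is.

**Lemma 8** *For every $M$ there is $c_M>0$, depending also on the objects fixed before Definition 1, with the following property. Every patch with $V(x_0)\le M$ can be carried by finitely many deformations to a patch whose value at $x_0$ is at least $V(x_0)+c_M$. The value at $x_0$ does not decrease along these deformations.*

*Proof* A bound is called *uniform* if it may depend on $M$ but not on the given patch $(\Omega,V)$.

*Step 1: Selection of levels.* On $U_1\times\mathbb R^m$ define

$$j(x,u)=\frac{\nabla\zeta\cdot(f+gu)}{\ell(x,u)} .$$

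This function has an upper bound $\bar j$ and tends to zero as $|u|\to\infty$. Hence $\mathcal C=\{j\ge L/(4M)\}$ is compact. On $\mathcal C$ the vectors $f+gu$ and $b$ are independent, because $\nabla\zeta\cdot b=0$ and $b\neq0$.

Parameterize the orbit of $x_0$ by $v=V\in[h_0,V(x_0)]$. Then $\int j\,\mathrm dv\ge L$. Consequently there is a compact set $I\subset(h_0,V(x_0))$, of measure at least $L/(3\bar j)$, on which $j\ge L/(2M)$.

Let $\pi(x)$ be the point where the $F$-orbit of $x$ reaches $V=h_0$. Let $\mathcal E$ consist of the points at levels in $I$ on those orbits for which $\pi$ lies in a small closed neighborhood of $\pi(x_0)$. If this neighborhood is small enough, $\mathcal E$ is a compact subset of $\Omega$, and $(x,u(x))\in\mathcal C$ on $\mathcal E$.

*Step 2: Coordinates.* Fix $\bar x\in\mathcal E$ and evaluate all quantities there. Write $\bar\ell=\ell(\bar x,u(\bar x))$. Note that $d\in\operatorname{range}g^{\mathrm T}$. We choose vectors $p_1,p_2$ as the minimum-norm solutions of the following equations.

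- If $f\notin\operatorname{range}g$, require $g^{\mathrm T}p_1=0$, $p_1\cdot F=1$, $g^{\mathrm T}p_2=d/|d|^2$ and $p_2\cdot F=0$.
- Otherwise, write $F=gw$ with $w\in\operatorname{range}g^{\mathrm T}$. Require $(g^{\mathrm T}p_1,g^{\mathrm T}p_2)$ to be the basis of $\operatorname{span}(w,d)$ dual to $(w,d)$.

In both cases $(p_1,p_2)$ is dual to $(F,b)$, and $gg^{\mathrm T}p_1$ and $gg^{\mathrm T}p_2$ lie in $\operatorname{span}(F,b)$. Since the ranks are constant and $\mathcal C$ is compact, $p_1$ and $p_2$ are uniformly bounded.

Because $\nabla V\cdot F=-\bar\ell$, we can write

$$-\nabla V/\bar\ell=p_1+\kappa p_2+p_3,\qquad p_3\perp F,b .$$

The identity $g^{\mathrm T}\nabla V=2(d-u)$ shows that $\kappa=-\nabla V\cdot b/\bar\ell$ and $g^{\mathrm T}p_3$ are uniformly bounded.

Let $\Pi$ be the matrix whose rows are $p_1^{\mathrm T}$, $p_2^{\mathrm T}$ and an orthogonal basis of $\operatorname{span}(F,b)^\perp$. Take these basis vectors of unit length, except that the first is $p_3$ when $|p_3|>1$. Then $\Pi$ is invertible, $\Pi F=e_1$, $\Pi b=e_2$, and $S=\Pi gg^{\mathrm T}\Pi^{\mathrm T}$ is uniformly bounded.

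We check (14). The block structure follows from the choice of $p_1$ and $p_2$, and $S_{22}\ge|d|^{-2}\ge1$. In the first case, $S_{12}=0$. In the second case, $S_{12}/S_{22}=-w\cdot d/|w|^2$, and

$$2(|u|+|d|)|w|\ge2(u-d)\cdot w=q+|u|^2\ge24|d|^2+|u|^2\ge8|d|(|u|+|d|).$$

Thus $|w|\ge4|d|$, and (14) holds. The matrices $S$ therefore lie in a uniform compact set $\mathfrak S$. Choose a uniform $a$ with $(|\kappa|+1)a\le\frac1{16}$. Lemma 7 now supplies uniform $\beta$ and $\lambda_0$.

For $\varepsilon>0$, put $X=\bar\ell\,\Pi(x-\bar x)/\varepsilon$ and $\psi=(\varepsilon/\bar\ell)\Phi$. After a rescaling of time, (13) and the modified closed-loop field take the form (15). As $\varepsilon\to0$ we have $\nu\to0$, and for small $\varepsilon$ the box $\mathcal B$ lies in $\Omega$, with

$$\left|\frac{V(\bar x)-V(x)}{\varepsilon}-X_1\right|\le(|\kappa|+1)|\xi|+o(1)\le\frac18\quad\text{on }\mathcal B. \tag{17}$$

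These statements hold simultaneously for all $\bar x\in\mathcal E$. How small $\varepsilon$ must be may depend on the patch.

*Step 3: One deformation.* Say that a patch $(\Omega',V')$ *agrees with $(\Omega,V)$ below $v$* if $\Omega'\cap\{V'<v\}=\Omega\cap\{V<v\}$ and $V'=V$ on this set. Suppose this holds for $v=V(\bar x)+2\varepsilon$, and that the orbit of $x_0$ in $(\Omega',V')$ passes through $\bar x$. Put $\sigma=(V(\bar x)-V')/\varepsilon$. By (17), $V'=V$ on the box.

Choose cutoffs $\chi(\xi)$ and $\chi_U(x)$ of class $\mathcal G$. The first is supported in $|\xi|<a$ and equals one for $|\xi|\le3a/4$. The second has compact support in $U$ and equals one near $U_1$. Define

$$\psi^\tau=\frac{\varepsilon}{\bar\ell}\,\chi_U\Big[\tau\gamma_\lambda(\sigma)+\chi(\xi)\big(\Phi^\tau-\tau\gamma_\lambda(\sigma)\big)\Big].$$

By (17) and Lemma 7(1), the second term in brackets vanishes for $|X_1|\ge\frac58$. We extend it by zero outside the box. Then $\psi^\tau$ is of class $\mathcal G$ in $(\tau,x)$.

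Let $\Omega^\tau$ be the union of three open sets:

- the points of $\Omega'\cap\{\sigma<-\frac34\}$ whose orbit in $(\Omega',V')$ meets $T^\tau\cap\{\sigma<-\frac34\}$;
- the set $T^\tau$;
- the set $\Omega'\cap\{\sigma>\frac34\}$.

On the first set, $\psi^\tau$ is the constant $\varepsilon\tau\lambda/\bar\ell$. On the second it solves (13), and on the third it is zero.

The closed-loop field is unchanged on the first and third sets, where $\sigma$ is nondecreasing along orbits. Orbits from the first set therefore enter $T^\tau$. They remain there until $X_1=1$, where $\sigma\ge\frac78$, and then stay in the third set and tend to zero. The orbit through $\bar x$ in $(\Omega',V')$ crosses the box with $\xi=o(1)$, so by Lemma 7(2) the first set contains $x_0$. Also, $\Omega'\cap\{V'<h_0\}$ lies in the third set for small $\varepsilon$.

Thus $(\Omega^\tau,V'+\psi^\tau)$ is a deformation. It raises the value at $x_0$ monotonically, by at least $\varepsilon\beta\lambda_0/\bar\ell$.

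The final patch agrees with $(\Omega,V)$ below $V(\bar x)-\varepsilon$. Indeed, an orbit starting outside the third set enters it at the value $V(\bar x)-\frac34\varepsilon$, and values decrease along orbits. Finally, by Lemma 7(3), the old and new orbits of $x_0$ leave the box at a distance $o(\varepsilon)$ from each other. Their exit points therefore have values of $\pi$ that differ by $o(\varepsilon)$.

*Step 4: Summation.* Choose a maximal $3\varepsilon$-separated subset of $I$. It has at least $L/(18\bar j\varepsilon)$ and at most $1+M/(3\varepsilon)$ elements. Go through these levels in decreasing order. At each one, apply Step 3 at the point where the current orbit of $x_0$ crosses that level.

The spacing ensures the agreement required in Step 3. The accumulated change of $\pi$ is at most $O(1/\varepsilon)\,o(\varepsilon)=o(1)$. By induction, for small $\varepsilon$ every crossing point lies in $\mathcal E$. The total increase at $x_0$ is at least

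$$c_M=\frac{L\beta\lambda_0}{18\,\bar j\,\max_{\mathcal C}\ell},$$

which is uniform. □

These lemmas give the divergence theorem.

**Theorem 2** *Let Assumption 1 hold, let $s>1$ and $\rho\in(0,1]$, and let $x_0$ be a regular point. For every neighborhood $U$ of $x_0$ and every $\delta>0$, there are errors $\eta_i$ supported in $U$ such that:*

1. *$\|\eta_i\|_{s,\rho}<\delta$ for all $i$, and $\eta_i$ converges in this norm;*
2. *Procedure 1 with $u_0=u^*$ never fails, and $x_0\in\mathcal D_i$ for all $i$;*
3. *$V_i(x_0)\to\infty$.*

*If the data satisfy the global hypotheses of Lemma 1, the errors can be chosen so that every $u_i$ is globally asymptotically stabilizing.*

*Proof* Shrink $U$ as above and apply Lemma 5. The first error $\eta_0=\eta+\varphi^0$ gives $u_1=u^0$, the policy of the patch $(\Omega^0,V^0)$.

Apply Lemma 8 repeatedly, taking for $M$ the least integer greater than the current value at $x_0$. These values are nondecreasing. If they were bounded, only finitely many $M$ would occur and the increments would have a positive lower bound, which is impossible. Hence they tend to infinity.

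By Lemma 6, PI follows the resulting sequence of deformations. For the $k$th deformation, choose $\delta'<\min\{1/k,\ \delta-\|\eta\|_{s,\rho}\}$. This gives items 1 and 3, and $x_0\in\mathcal D_i$.

The errors vanish on a fixed sublevel set of $V^*$, so $u_i=u^*$ there and the procedure never fails. The last assertion follows from Lemma 1 after decreasing $\delta$. □

In contrast with Remark 1, even errors that tend to zero need not keep the cost bounded.

**Corollary 1** *Let Assumption 1 hold, let $s>1$ and $\rho\in(0,1]$, and suppose that $\operatorname{rank}[f\ g]\ge2$ somewhere in $\mathcal S$. There are errors with $\|\eta_i\|_{s,\rho}\to0$ for which Procedure 1 with $u_0=u^*$ never fails and $\sup_i\sup_{\mathcal S\cap\mathcal D_i}V_i=\infty$.*

*Proof* The construction in Theorem 2 only requires the starting policy to equal $u^*$ on $\{V^*<h_1\}$. Choose regular points $x_k$ with $V^*(x_k)$ strictly decreasing, and neighborhoods whose closures have disjoint images under $V^*$. Errors supported in the first $k-1$ neighborhoods leave the policy optimal on an open sublevel set containing $x_k$. For $k=1,2,\dots$, run the construction at $x_k$ with $\delta=1/k$ until $V_i(x_k)\ge k$. □

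### 3.3 Characterization of the noise margin

We can now answer Problem 1.

**Theorem 3** *Let Assumption 1 hold and let $\rho\in(0,1]$.*

1. *$\delta^*(1,\rho)\ge c\rho^2$. If $g(0)\ne0$, then also $\delta^*(1,\rho)\le C\rho^2$.*
2. *For $s>1$, $\delta^*(s,\rho)=0$ if and only if $\operatorname{rank}[f\ g]\ge2$ at some point of $\mathcal S$.*

*Proof* The lower bound in item 1 follows from Theorem 1. For the upper bound, take

$$\eta_0(x)=-K\rho^2\sum_{j=1}^n\big(1-\cos(x_j/\rho)\big),\qquad\|\eta_0\|_{1,\rho}\le2nK\rho^2 .$$

The Jacobian of $f+gu_1$ at the origin is $Df^*(0)+\frac K2g(0)g(0)^{\mathrm T}$. Its trace is positive for a large $K$ independent of $\rho$, and then the procedure fails.

In item 2, sufficiency follows from Theorem 2. Suppose conversely that the rank is at most one on $\mathcal S$. Since $\nabla V^*\cdot f^*\le-q$, we have $|f^*(x)|\ge c|x|$. Hence $g=f^*v^{\mathrm T}$ away from the origin, with $|v(x)|\le C/|x|$.

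Let $k_i=\sup_{\mathcal S\setminus\{0\}}|w_i|/|x|$. When $k_i$ is small, (3) holds, and (6) becomes the pointwise recursion

$$w_{i+1}=\frac{|w_i|^2\,v}{2(1+v\cdot w_i)}-\tfrac12g^{\mathrm T}\nabla\eta_i .$$

Thus $k_i$ satisfies (11) with the norm $\|\eta_i\|_{s,\rho}$ and a constant that also depends on $s$. As in Theorem 1, small errors keep $k_i$ small and the costs bounded. The margin is therefore positive. □

## 4 Learning-based policy iteration

Analytic errors arise when the plant is identified with analytic basis functions. Suppose that iteration $i$ uses a model $\hat f_i=f+\Delta f_i$, $\hat g_i=g+\Delta g_i$, with $\Delta f_i(0)=0$. The model may change at every iteration.

**Procedure 2** (PI with identified models)

1. *Policy evaluation.* Compute the cost $\hat V_i$ of $u_i$ on $\mathcal S$ for the model $(\hat f_i,\hat g_i)$.
2. *Policy improvement.* Set $u_{i+1}=-\frac12\hat g_i^{\mathrm T}\nabla\hat V_i$.

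**Theorem 4** *Let Assumption 1 hold and put $\delta_i=\|\Delta f_i\|_{1,\rho}+\|\Delta g_i\|_{1,\rho}$. Suppose that $\|u_0-u^*\|_{1,\rho}\le c\rho$ and $\sup_i\delta_i\le c\rho^2$. Then every $u_i$ stabilizes both its model and the true plant on $\mathcal S$. The policies and their true costs satisfy (9), with $\delta_j$ in place of $\|\eta_j\|_{1,\rho}$ in (10).*

*Proof* Suppose that $k_i=\|w_i\|_{\mathcal A}/r$ is small. The field $E_i=\Delta f_i+\Delta g_iu_i$ vanishes at the origin, and $\|E_i\|_{\mathcal A}\le C\delta_i$. By Lemma 4, (3) holds for both closed loops. By (2), $\hat\varphi_i=\hat V_i-V^*$ solves

$$\nabla\hat\varphi_i\cdot(f^*+gw_i+E_i)+w_i\cdot w_i+\nabla V^*\cdot E_i=0 .$$

Lemma 3 gives $\|\nabla\hat\varphi_i\|_{\mathcal A}\le Cr^{-1}(\|w_i\|_{\mathcal A}^2+\delta_i)$. Since

$$w_{i+1}=-\tfrac12\hat g_i^{\mathrm T}\nabla\hat\varphi_i-\tfrac12\Delta g_i^{\mathrm T}\nabla V^*,$$

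inequality (11) holds with $\delta_i$ in place of $\|\eta_i\|_{1,\rho}$. The proof ends as for Theorem 1. □

## 5 Application to the linear quadratic regulator

Let $f=Ax$, $g=B$ and $q=x^{\mathrm T}Qx$, with $Q\succ0$ and $(A,B)$ controllable. Assumption 1 holds for every $h$, and so do the global hypotheses of Lemma 1. Here the initial policy need not be close to optimal.

**Corollary 2** *Fix a stabilizing gain $K_0$, $h>0$ and $\rho\in(0,1]$, and take the supremum in (7) over $\mathbb R^n$ for the errors. There are $\delta_0,C_0>0$ such that, if $u_0=-K_0x$ and $\delta=\sup_i\|\eta_i\|_{1,\rho}\le\delta_0$, then Procedure 1 never fails, $\mathcal S\subset\mathcal D_i$, and*

$$\limsup_{i\to\infty}\ \sup_{\mathcal S}\,(V_i-V^*)\le C_0\delta^2 .$$

*Proof* Write $V^*=x^{\mathrm T}P^*x$. By [1], the gains $K_j$ of exact PI are stabilizing and converge quadratically to the optimal gain $K^*$. Their cost matrices satisfy $P^*\preceq P_j\preceq P_0$. Hence there is $\kappa\in(0,1)$ such that, for all $r_1,r_2>0$, the ellipsoids

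$$\mathcal E_j=\{x+\mathrm iy:\ x^{\mathrm T}P_jx/r_1^2+y^{\mathrm T}P_jy/r_2^2<\kappa^{2j}\}$$

satisfy $\bar{\mathcal E}_{j+1}\subset\frac12\mathcal E_j$.

Fix $r_2$ so that $|y|\le\rho/2$ on $\mathcal E_0$. There is $c_1\in(0,\rho]$ such that, for every $J$ and all large $r_1$, the set $\mathcal E_J$ contains the closed polydiscs of radius $\rho_J=c_1\kappa^J$ centered on $\mathcal S$. By quadratic convergence, $|K_J-K^*|/\rho_J\to0$. Fix $J$ so that $\|(K_J-K^*)x\|_{1,\rho_J}\le c\rho_J/2$ on $\mathcal S$, with $c$ from Theorem 1. Then fix $r_1$.

We claim that for $j\le J$, the map $u_j+K_jz$ is holomorphic on $\mathcal E_j$ and tends to zero uniformly as $\delta\to0$. This is clear for $j=0$.

If it holds for $j$, Cauchy's estimate gives $|u_j+K_jz|\le o(1)|z|$ on $\frac12\mathcal E_j$. The quadratic form defining $\mathcal E_j$ then decays exponentially along the complex closed loop. Thus $V_j$ extends holomorphically to $\frac12\mathcal E_j$ and tends uniformly to $z^{\mathrm T}P_jz$. Cauchy's estimate and (5) give the claim for $j+1$.

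For small $\delta$, Theorem 1 therefore applies from iteration $J$ onward, with radius $\rho_J$. □

If $n\ge2$, controllability implies $\operatorname{rank}[Ax\ \ B]\ge2$ for generic $x$, so Theorem 2 applies as well. An example is the linearized cart-pole model of [8, Sect. 5]. On that model, continuous-time PI tolerates small errors in the gain matrix [8] and small analytic errors in the critic (Corollary 2). Yet arbitrarily small Gevrey errors make the cost of a generic initial state diverge, while every policy remains globally stabilizing.

## 6 Conclusion

For analytic problems satisfying Assumption 1 that are not essentially one-dimensional, continuous-time PI has a positive noise margin at Gevrey order one and at no higher order. At order one it is locally ISS, with a loss in cost that is quadratic in the noise.

The positive result is local in the initial policy, except for LQR with a linear initial policy. The divergence is proved at one prescribed initial state, for specially chosen errors, and without a rate. It remains open whether Gevrey errors can make an averaged cost diverge, and what happens in quasianalytic classes larger than the analytic class.
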